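\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sig}{\mathrm{Sig}}

\title{Small-Noise Regret Exponents for\\ Adaptive Variants of Optimal Feedback Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of learning which optimal policy to use, during the single run on which performance is scored, is determined in the limit of small noise.
The setting is a fixed finite horizon, real-analytic Lipschitz control-affine dynamics, a compact semialgebraic parameter set, quadratic input cost, and additive Brownian noise of intensity $\sigma$. Each model is assumed to have a unique nondegenerate optimal control.
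Up to logarithmic factors and an additive $O(\sigma^2)$ term, the minimax regret is $\sigma^\alpha$ for a rational $\alpha\in(0,2]$. No identifiability or excitation condition is needed.
The rate is attained by certainty equivalence plus rescaled copies of one probing waveform, which depends only on the number of inputs.
At each parameter value, the same controller matches in the same sense the lower bound set by the hardest rival model.
If Lie derivatives of order $k\ge1$ at the initial state stably determine the parameters, while lower orders leave the first optimal action undetermined, then $\alpha=2/(2k+1)$.
Without probing, the exponent can be arbitrarily worse for every estimator.
The exponents are computed for a short-horizon mountain car on unknown terrain.
\end{abstract}

\section{Introduction}

A controller moved from simulation to hardware often gets one attempt.
It carries an optimal policy for each candidate model and must discover which one applies while cost is already accumulating.
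\citet{lopez} pair such a family of policies with direct and composite learning laws. They observe on the mountain car that composite learning comes close to the known-model cost, and they ask for a regret analysis and for its consequences for design.
This is the dual control problem of \citet{feldbaum} on a single run.
With exact data the question can degenerate, since for linear systems the cost of adaptation can be made arbitrarily small \citep{feuer}.
The informative quantity is then the rate at which this cost vanishes with the noise.

Existing theory takes one of two routes.
The first lets the horizon or the number of episodes grow.
For linear systems it gives sharp rates by certainty equivalence with added excitation \citep{simchowitz}, and rational exponents by semialgebraic methods \citep{liu}.
For nonlinear problems it gives regret bounds \citep{kakade,boffi}, instance-optimal exploration under a feature excitation condition \citep{wagenmaker}, and sharp local laws for a scalar state \citep{jia}.
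These rates rely on the learner meeting similar decisions many times.
The second route keeps one finite horizon. It yields dynamic programming equations for the posterior \citep{cohen} and regret-optimal strategies for scalar models \citep{gurevich}, but no rates for general nonlinear systems.
On one run, information is useful only if it arrives before the decision that needs it, and an experiment can explore only what is reachable by then.
Small-noise expansions with a known model are classical \citep{fleming}. To our knowledge, the small-noise regret with an unknown nonlinear model has not been characterized.

\paragraph{Contributions.}
We characterize it for analytic control-affine problems with unique nondegenerate optimal controls (Assumptions~\ref{as:model} and~\ref{as:opt}), up to logarithmic factors and an additive $O(\sigma^2)$ term.
A deterministic modulus that compares two models at a time bounds the regret of every controller from below (Theorem~\ref{thm:lower}) and obeys a rational power law (Theorem~\ref{thm:power}).
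One controller attains it at every parameter value, without computing the modulus or designing an experiment (Theorem~\ref{thm:upper}).
Under an observability condition and a condition on the first optimal action, the exponent is $2/(2k+1)$ (Theorem~\ref{thm:lie}).
Finally, there are linear-quadratic problems with exponent $2/3$ on which certainty equivalence alone has an arbitrarily small exponent (Proposition~\ref{prop:ce}).
Two-point moduli and hardest alternatives come from statistics \citep{donoho,cai}, and universal inputs from \citet{sussmann} and \citet{sontag}.
The main new step is that a rescaled universal input is, up to a constant and a negligible remainder, as informative as the best experiment of the same duration and energy. This holds against all rival models at once.

\paragraph{Scope.}
The horizon is finite and fixed, the state is measured continuously, inputs are unconstrained, and $\sigma$ is known and small. This differs from the noise-free, infinite-horizon setting of \citet{lopez}.
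The parameters may enter nonlinearly, may be unmatched, and may affect the input gains.
Constants are not explicit, and no claim of computational efficiency is made.

\paragraph{Notation.}
The $L^2[0,t]$ norm is $\|\cdot\|_t$, with $\|\cdot\|=\|\cdot\|_T$, and $\|\cdot\|_\infty$ is the supremum norm on $[0,T]$.
Positive constants $c,C$ depend on the problem data. Unless indicated, they do not depend on $\sigma$ or on the parameter values.
We write $a\asymp b$ for $cb\le a\le Cb$ and set $\Lambda=\log(1/\sigma)$.
All results hold for $\sigma$ below a problem-dependent threshold.
A vector field $g$ acts on functions by the Lie derivative $g\psi=\nabla\psi^\top g$, componentwise if $\psi$ is vector-valued.

\section{Optimal Control Review}

Consider the dynamics and cost
\begin{equation}\label{eq:ocp}
\begin{gathered}
dx=F_\theta(x,u)\,dt+\sigma\,dW,\qquad F_\theta(x,u)=g_{\theta,0}(x)+\sum_{i=1}^m u_i\,g_{\theta,i}(x),\\
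J=\int_0^T\Big(\ell(x)+\tfrac12|u|^2\Big)dt+\ell_T(x(T)),
\end{gathered}
\end{equation}
with state $x\in\R^n$, fixed initial state $x_0$, input $u\in\R^m$, standard Brownian motion $W$ in $\R^n$, and unknown $\theta\in\Theta\subset\R^p$.
Let $J_\theta(u)$ be the cost of an input $u\in L^2[0,T]$ when $\sigma=0$.

\begin{assumption}\label{as:model}
The set $\Theta$ is compact and semialgebraic, e.g., a box.
For an open set $O\supset\Theta$, the fields $g_{\theta,i}(x)$ are real-analytic on $\R^n\times O$ and globally Lipschitz in $x$, uniformly in $\theta$. They are bounded for $i\ge1$.
The costs $\ell,\ell_T$ are real-analytic, nonnegative, and of at most quadratic growth.
\end{assumption}

\begin{assumption}\label{as:opt}
There is $c_0>0$ such that each $\theta\in O$ has an input $u^*_\theta\in L^2$ with
$J_\theta(u)\ge J_\theta(u_\theta^*)+c_0\|u-u^*_\theta\|^2$ for all $u\in L^2$.
\end{assumption}

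\begin{remark}\label{rem:opt}
Assumption~\ref{as:opt} holds if the noise-free Hamilton-Jacobi-Bellman equations have $C^1$ solutions whose policies $\pi^*_\theta$ are uniformly Lipschitz in $x$. Indeed, the excess cost is then $\frac12\|u-\pi^*_\theta(\cdot,x)\|^2$, and Gronwall's inequality applies. This covers linear-quadratic problems.
After shrinking $O$, it also follows from Assumption~\ref{as:model} when $T$ is small: the state costs have Hessian $O(T)$ on bounded sets of inputs, and $J_\theta(u)\ge\frac12\|u\|^2$.
\end{remark}

A \emph{controller} is a nonanticipative function of the state history, and possibly of an independent random seed, for which \eqref{eq:ocp} has a weak solution with $\|u\|<\infty$ almost surely for each $\theta\in\Theta$.
The resulting laws $\Prob_\theta$ are mutually absolutely continuous. Their likelihood ratios up to time $t$ are $\exp(\mathcal L_t(\theta')-\mathcal L_t(\theta))$, where \citep[Ch.~7]{liptser}
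\[
\mathcal L_t(\theta)=\frac1{\sigma^2}\int_0^t\Big(F_\theta(x,u)^\top dx-\tfrac12|F_\theta(x,u)|^2ds\Big).
\]
The \emph{regret} $R_\sigma(\theta)$ is $\E_\theta J$ minus the infimum of $\E_\theta J$ over controllers that know $\theta$.

\section{Theory}
Assumptions~\ref{as:model} and~\ref{as:opt} are in force throughout this section.

\subsection{Preliminaries}
Let $x^*_\theta$ be the noise-free optimal trajectory, and write $\xi=u-u^*_\theta$ and $w=\sigma W$.
The first fact, proved in the Appendix, reduces regret to input error.

\begin{proposition}\label{prop:basic}
The functions $u^*_\theta(t)$ and $x^*_\theta(t)$ are analytic near $[0,T]\times\Theta$. Every controller satisfies
\[
c\,\E_\theta\|\xi\|^2-C\sigma^2\le R_\sigma(\theta)\le C\,\E_\theta\|\xi\|^2+C\sigma^2 .
\]
\end{proposition}

Fix a true parameter $\theta$ and a rival $\theta'$. The quantities below depend on this pair, which is suppressed from the notation.
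The rival's prediction error is $\eps=F_{\theta'}(x,u)-F_\theta(x,u)$. Up to sign, this is the signal that drives composite learning in \citet{lopez}.
Let $x^\xi$ be the noise-free trajectory of model $\theta$ under $u^*_\theta+\xi$, and let $\eps^\xi$ be the prediction error along it.
Gronwall's inequality gives, path by path,
\begin{align}
|x(t)-x^*_\theta(t)|&\le C\Big(\int_0^t|\xi|+\|w\|_\infty\Big),\label{eq:state}\\
\|\eps-\eps^\xi\|_t&\le C\max_{[0,t]}|w|\qquad\text{if }\|\xi\|_t\le1.\label{eq:noise}
\end{align}

\begin{definition}[Modulus]
The \emph{disagreement} by time $t$ and the \emph{information} available with budget $r$ are
\[
D(t)=\|u^*_{\theta'}-u^*_\theta\|_t,\qquad I(t,r)=\sup_{\|\xi\|\le r}\|\eps^\xi\|_t .
\]
The \emph{modulus} at $\theta$ is
\begin{equation}\label{eq:modulus}
\omega_\theta(s)=s+\sup\big\{r\in[0,1]:\ D(t)\ge r,\ I(t,r)\le s\ \text{for some }\theta'\in\Theta,\ t\in[0,T]\big\},
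\end{equation}
and $\omega(s)=\sup_{\theta\in\Theta}\omega_\theta(s)$.
\end{definition}

Thus $r$ is feasible in \eqref{eq:modulus} if some rival calls for inputs that differ by $r$ before any experiment of size $r$ can expose it at noise level $s$.

We will analyze $I$ through a Volterra expansion \citep{lesiak}.
Put $h_i=g_{\theta',i}-g_{\theta,i}$ and $H_0(t,x)=h_0(x)+\sum_{i\ge1}u^*_{\theta,i}(t)h_i(x)$, and let $H_i=h_i$ for $i\ge1$.
With the convention $\xi_0=1$, we have $\eps^\xi=\sum_{i=0}^m\xi_iH_i(t,x^\xi)$.
If $\Phi_{t,s}$ is the flow of model $\theta$ under $u^*_\theta$, then differentiating $\psi(\Phi_{t,s}(x^\xi(s)))$ in $s$ gives
\[
\psi(x^\xi(t))=\psi(x^*_\theta(t))+\sum_{i=1}^m\int_0^t\xi_i(s)\,\big[g_{\theta,i}(\psi\circ\Phi_{t,s})\big](x^\xi(s))\,ds .
\]
Iterate this identity. For any fixed order $d$, and uniformly for bounded $\int|\xi|$,
\begin{equation}\label{eq:volterra}
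\begin{aligned}
H_{i_0}(t_0,x^\xi(t_0))={}&\sum_{j=0}^d\ \sum_{i_1,\dots,i_j=1}^m\ \int_{0\le t_j\le\dots\le t_1\le t_0}K_a(t_0,\dots,t_j)\prod_{k=1}^j\xi_{i_k}(t_k)\,dt_k\\
&+O\Big(|\theta-\theta'|\Big(\int_0^{t_0}|\xi|\Big)^{d+1}\Big).
\end{aligned}
\end{equation}
Here $a=(i_0,\dots,i_j)$, and each kernel $K_a$ is analytic near $[0,T]^{j+1}\times\Theta^2$. Define
\[
A_a(t)=\max_{[0,t]^{j+1}}|K_a|,\qquad
\mu_a(t,r)=\begin{cases}\sqrt t\,(r\sqrt t)^j,&i_0=0,\\ r\,(r\sqrt t)^j,&i_0\ge1,\end{cases}
\]
and $S_d(t,r)=\sum_{a:\,j\le d}\mu_a(t,r)A_a(t)$. The Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:IS}
I(t,r)\le S_d(t,r)+Cr^{d+1},\qquad r\le1 .
\end{equation}

The next lemma is a Bernstein-type inequality of the kind studied by \citet{roytwarf}. It is uniform in the pair of models, even near pairs at which the function vanishes identically. A proof is in the Appendix.

\begin{lemma}\label{lem:type}
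Let $K$ be vector-valued and analytic near $[0,T]^{j+1}\times\Theta^2$, and let $A(t)=\max_{[0,t]^{j+1}}|K|$.
Let $P$ be the Taylor polynomial of $K$ in the time variables at the origin, of degree $N$.
For every sufficiently large $N$, uniformly on $\Theta^2$ and for $0<t\le T$,
\[
A(t)\le CA(t/2),\qquad \max_{[0,t]^{j+1}}|K-P|\le C\,tA(t).
\]
If $j=0$, then also $\int_0^t|K|\ge c\,tA(t)$.
\end{lemma}

In particular, with $U(t)=\max_{[0,t]}|u^*_{\theta'}-u^*_\theta|$, there is $C_0\ge1$ such that
\begin{equation}\label{eq:double}
c\sqrt t\,U(t)\le D(t)\le\sqrt t\,U(t),\qquad D(t)\le C_0D(t/2).
\end{equation}

\subsection{Unavoidable Regret}
The lower bound is a two-point test, stopped when the controller exhausts its budget. A stopped test is used for safety constraints by \citet{saligrama}.

\begin{theorem}\label{thm:lower}
For each $\theta\in\Theta$ and each small $\sigma$, there is $\theta'\in\Theta$ such that every controller satisfies
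\[
\max\{R_\sigma(\theta),R_\sigma(\theta')\}\ge c\,\omega_\theta(\sigma)^2-C\sigma^2 .
\]
This includes controllers designed for the pair $\{\theta,\theta'\}$.
\end{theorem}

\begin{proof}
Choose $(r,\theta',t)$ feasible in \eqref{eq:modulus} for $s=\sigma$, with $r\ge(\omega_\theta(\sigma)-\sigma)/2$. We may assume $r>0$.
Fix $b$ with $\Prob(\|W\|_\infty\ge b)\le1/4$.
Under $\Prob_\theta$, the process $W$ is a nonanticipative function of $(x,u)$.
Let $\nu$ be the first time $s\le t$ at which $\|\xi\|_s=r/2$ or $|W(s)|=b$, with $\nu=t$ if there is none.
By \eqref{eq:noise},
\[
\|\eps\|_\nu\le I(t,r)+Cb\sigma\le C\sigma .
\]
The likelihood ratio $d\Prob_{\theta'}/d\Prob_\theta$ at time $\nu$ is $Z=\exp(M_\nu-\frac12\langle M\rangle_\nu)$, where $M=\sigma^{-1}\int\eps^\top dW$.
Since $\langle M\rangle_\nu\le C$, we have $\E_\theta Z^{-1}\le C$.

If $\Prob_\theta(\|\xi\|_t\ge r/2)\ge1/4$, then $\E_\theta\|\xi\|^2\ge r^2/16$.
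Otherwise the event
\[
B=\{\|\xi\|_t<r/2,\ \max\nolimits_{[0,t]}|W|<b\}
\]
has $\Prob_\theta(B)\ge1/2$. It is determined at time $\nu$, so Cauchy-Schwarz gives
$\Prob_{\theta'}(B)\ge\Prob_\theta(B)^2/\E_\theta Z^{-1}\ge c$.
On $B$ we have $\|u-u^*_{\theta'}\|\ge D(t)-r/2\ge r/2$.
In either case, Proposition~\ref{prop:basic} gives the claim.
\end{proof}

\subsection{Universal Probing}
The definition of $I$ allows a different experiment for each rival, whereas a controller can run only one. We now show that this restriction costs only a constant factor, apart from a remainder of arbitrarily high order.

Let $\mathcal A_N$ be the real algebra of polynomials in noncommuting letters $e_0,\dots,e_m$, with words longer than $N$ set to zero.
For an integrable input $\zeta$, the signature $Z(s)=\Sig_{[s_0,s]}\zeta\in\mathcal A_N$ solves
\[
\dot Z=Z\Big(e_0+\sum_{i=1}^m\zeta_ie_i\Big),\qquad Z(s_0)=1 .
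\]
Its coefficients are the iterated integrals of $(1,\zeta)$. Signatures are invertible and multiply under concatenation \citep{chen}.
The following is a version of the universal input construction of \citet{sussmann} and \citet{sontag}.

\begin{lemma}\label{lem:wave}
There is a measurable $\varphi:[0,1]\to\R^m$ with $|\varphi|\le1$ such that, for every $N$, the elements $\Sig_{[0,s]}\varphi$, $s\in[0,1]$, span $\mathcal A_N$.
\end{lemma}

\begin{proof}
Suppose $\varphi$ has been defined on $[0,s_0]$ and its signatures span a proper subspace $\mathcal V\subset\mathcal A_N$. Let $Z=\Sig_{[0,s_0]}\varphi$.
Suppose $Z\exp(s_1y_1)\cdots\exp(s_Ny_N)\in\mathcal V$ for all small $s_i\ge0$ and all $y_i\in\{e_0,e_0+e_1,\dots,e_0+e_m\}$.
Differentiation gives $Zy_1\cdots y_k\in\mathcal V$ for $0\le k\le N$. These elements span $Z\mathcal A_N=\mathcal A_N$, a contradiction.
Hence an arbitrarily short piecewise constant extension of $\varphi$ enlarges $\mathcal V$, and finitely many such extensions fill $\mathcal A_N$.
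Do this for $N=1,2,\dots$ on consecutive intervals of length $2^{-N}$.
\end{proof}

\begin{definition}[Probe]
The \emph{probe} of duration $\tau$ and size $r$ is $v_{\tau,r}(t)=r\tau^{-1/2}\varphi(t/\tau-1)$ on $[\tau,2\tau)$, and zero elsewhere. It satisfies $\|v_{\tau,r}\|\le r$.
\end{definition}

\begin{lemma}\label{lem:probe}
For each $d$ there are $t_*\in(0,T/4]$, $\delta\in(0,\frac12]$ and $C$ with the following property.
If $0<\tau\le t_*$, $0<r\le1$, and
\begin{equation}\label{eq:close}
\int_0^\tau|\xi|\le4r\sqrt\tau,\qquad\int_\tau^{2\tau}|\xi-v_{\tau,r}|\le\delta r\sqrt\tau,
\end{equation}
then $S_d(2\tau,r)\le C\big(\|\eps^\xi\|_{2\tau}+r^{d+1}\big)$ for all $\theta,\theta'\in\Theta$.
\end{lemma}

\begin{proof}
Write $S=S_d(2\tau,r)$ and $\xi(\tau s)=r\tau^{-1/2}\zeta(s)$, so that $\int_0^2|\zeta|\le6$. Put $\zeta_0=1$.
The function $Y(s)=\tau^{-1/2}\int_0^{\tau s}\eps^\xi$ satisfies $|Y(s)|\le\sqrt2\,\|\eps^\xi\|_{2\tau}$ on $[0,2]$.

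Choose one $N$ in Lemma~\ref{lem:type} for all kernels with $j\le d$.
Let $P_a$ be the Taylor polynomial of degree $N$ of $\mu_a(\tau,r)K_a(\tau s_0,\dots,\tau s_j)$.
For small $t_*$, that lemma gives
\[
|P|:=\sum_a\max_{[0,2]^{j+1}}|P_a|\ge cS .
\]
Together with \eqref{eq:volterra}, it also gives $Y=Y_P+O(\tau S+r^{d+1})$, where
\[
Y_P(s)=\sum_a\int_{0\le s_j\le\dots\le s_0\le s}P_a(s_0,\dots,s_j)\prod_{k=0}^j\zeta_{i_k}(s_k)\,ds_k .
\]

Expand $P_a$ in the basis $\prod_{k=0}^j(s_k-s_{k+1})^{n_k}/n_k!$, where $s_{j+1}=0$ and $\sum n_k\le N$.
Each basis element contributes the coefficient in $\Sig_{[0,s]}\zeta$ of the word
\[
e_0^{n_j}e_{i_j}\cdots e_0^{n_1}e_{i_1}\,e_0^{n_0}e_{i_0}.
\]
The word determines $a$ and $(n_k)$, because its last letter is $e_{i_0}$ and $i_1,\dots,i_j\ge1$.
Thus $Y_P(s)=\Psi_P(\Sig_{[0,s]}\zeta)$ for a linear map $\Psi_P:\mathcal A_{N+d+1}\to\R^n$ with $|\Psi_P|\ge c|P|$.

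For $s\in[1,2]$, concatenation and the second condition in \eqref{eq:close} give
\[
\Sig_{[0,s]}\zeta=(\Sig_{[0,1]}\zeta)\big(\Sig_{[0,s-1]}\varphi+O(\delta)\big).
\]
By the first condition, $\Sig_{[0,1]}\zeta$ and its inverse are bounded.
Lemma~\ref{lem:wave} therefore yields $\max_{[1,2]}|Y_P|\ge(c-C\delta)|\Psi_P|$.
For small $\delta$ this is at least $cS$. For small $t_*$, the error $O(\tau S)$ is absorbed.
\end{proof}

Apply the lemma to $\xi=v_{t/2,r}$ when $t\le2t_*$, and use the doubling inequality of Lemma~\ref{lem:type} for larger $t$. This gives the converse of \eqref{eq:IS},
\begin{equation}\label{eq:SI}
S_d(t,r)\le C\big(I(t,r)+r^{d+1}\big),\qquad t\le T,\ r\le1 .
\end{equation}
The supremum over infinitely many experiments has been reduced to finitely many analytic functions. This forces a power law.

\begin{theorem}\label{thm:power}
There are rational numbers $\alpha$ and $\alpha(\theta)$ in $(0,2]$ such that, as $s\to0$,
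\[
\omega(s)^2\asymp s^\alpha,\qquad\omega_\theta(s)^2\asymp s^{\alpha(\theta)}\quad\text{for each }\theta\in\Theta .
\]
The constants in the second relation may depend on $\theta$.
\end{theorem}

\begin{proof}
Suppose first that all kernels of a pair $(\theta,\theta')$ vanish identically.
For each $\xi$, the analytic function $\kappa\mapsto H_i(t,x^{\kappa\xi}(t))$ on $\R$ is flat at zero by \eqref{eq:volterra}, and so is zero.
The two models then have the same response to every input. Hence $J_\theta=J_{\theta'}$ and $u^*_\theta=u^*_{\theta'}$.
By fact (F2) of the Appendix, there is $d_0$ such that the vanishing of the kernels with $j\le d_0$ already implies this conclusion on $\Theta^2$.

Define $\omega^d_\theta$ and $\omega^d$ as in \eqref{eq:modulus}, with $D$ replaced by $\sqrt t\,U$ and $I$ by $S_d$.
They are at least $s$, nonincreasing in $d$, and definable in the sense of (F1).
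We claim that $\omega^{d_0}(s)\to0$.
Otherwise, compactness gives a pair, a time $t$ and $r>0$ with $\sqrt t\,U(t)\ge r$ and $S_{d_0}(t,r)=0$.
Since $t>0$, the kernels with $j\le d_0$ vanish identically by analyticity. This contradicts $U(t)>0$.

By (F1), for $d\ge d_0$ each of $\omega^d$ and $\omega^d_\theta$ is comparable to a power of $s$ with rational exponent in $(0,1]$.
Take any $d\ge d_0$ so large that $\omega^{d_0}(s)=o(s^{1/(d+1)})$, and let $s$ be small.

If $r$ is feasible for $\omega_\theta(s)$, then $r'=\min\{r,s^{1/(d+1)}\}$ is feasible for $\omega^d_\theta(Cs)$, by \eqref{eq:double} and \eqref{eq:SI}.
This forces $r'<s^{1/(d+1)}$, so $r'=r$.
Conversely, if $r$ is feasible for $\omega^d_\theta(s)$, then $r^{d+1}\le s$, and $cr$ is feasible for $\omega_\theta(Cs)$ by \eqref{eq:IS} and \eqref{eq:double}.
Thus, uniformly in $\theta$,
\begin{equation}\label{eq:equiv}
\omega_\theta(s)\le\omega^d_\theta(Cs),\qquad c\,\omega^d_\theta(s)\le\omega_\theta(Cs),
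\end{equation}
and the power laws carry over.
\end{proof}

\subsection{Learning with a Probe}
For each $\theta$, let $\pi_\theta(t,x)$ be a continuous policy with $\pi_\theta(t,x^*_\theta(t))=u^*_\theta(t)$ that is Lipschitz in $x$, uniformly in $(t,\theta)$.
The optimal feedback policy qualifies when it is Lipschitz. The open-loop policy $u^*_\theta(t)$ always qualifies.

Let $\mathcal C_{-1}\subset\Theta$ be a $\sigma^2$-net with at most $C\sigma^{-2p}$ points, and put $\eta=(2p+8)\Lambda$.
Let $L=\lceil\log_2(T/\sigma^2)\rceil$ and $\tau_l=2^{l-L}T$, so that $\tau_0\le\sigma^2$ and $\tau_L=T$.
Apply $u=0$ until time $\tau_0$.
At time $\tau_l$, $0\le l<L$, let $\hat\theta_l$ maximize $\mathcal L_{\tau_l}$ over $\mathcal C_{l-1}$, and set
\begin{subequations}\label{eq:law}
\begin{align}
\mathcal C_l&=\{\theta'\in\mathcal C_{l-1}:\mathcal L_{\tau_l}(\theta')\ge\mathcal L_{\tau_l}(\hat\theta_l)-5\eta\},\\
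\Gamma_l&=\max_{\theta',\theta''\in\mathcal C_l}\|u^*_{\theta'}-u^*_{\theta''}\|_{\tau_l},\\
r_l&=\min\big\{1,\ \Lambda\max\{\sigma,\Gamma_0,\dots,\Gamma_l\}\big\},\\
u(t)&=\pi_{\hat\theta_l}(t,x(t))+v_{\tau_l,r_l}(t),\qquad\tau_l\le t<\tau_{l+1}.
\end{align}
\end{subequations}
The probe is thus slightly larger than the disagreement among the optimal inputs of the surviving models.
The main result is that this rule finds the right probing budget by itself.

\begin{theorem}\label{thm:upper}
For all small $\sigma$ and all $\theta\in\Theta$, the controller \eqref{eq:law} satisfies
\[
R_\sigma(\theta)\le C\Lambda^3\,\omega_\theta\big(C\sigma\sqrt\Lambda\big)^2 .
\]
\end{theorem}

\begin{proof}
Let $v=\sum_lv_{\tau_l,r_l}$. Fix $d$ with $(d+1)\alpha\ge4$, and take $t_*,\delta$ from Lemma~\ref{lem:probe}.

\emph{Step 1: the surviving models.}
Since $r_l\le1$, we have $\int_0^T|v|\le C$ and $\|v\|^2\le C\Lambda$.
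Gronwall's inequality gives $\|x\|_\infty\le C(1+\|w\|_\infty)$, and then $\|u\|^2\le C(\Lambda+\|w\|_\infty^2)$.

For $\theta'\in\mathcal C_{-1}$, write $\mathcal L_t(\theta')-\mathcal L_t(\theta)=M_t-\frac12Q_t$, where $M_t=\sigma^{-1}\int_0^t\eps^\top dW$ and $Q_t=\sigma^{-2}\|\eps\|_t^2$.
Apply the maximal inequality to the supermartingales $\exp(\pm\frac12M_t-\frac18Q_t)$, together with a union bound and a Gaussian tail bound.
Outside an event of probability $C\sigma^8$,
\[
\|w\|_\infty\le C\sigma\sqrt\Lambda,\qquad|M_t|\le\tfrac14Q_t+2\eta\quad\text{for all }t\text{ and all }\theta'\in\mathcal C_{-1}.
\]
By Cauchy-Schwarz, the exceptional event contributes at most $C\Lambda\sigma^4$ to $\E_\theta\|\xi\|^2$.
From now on we work on its complement, where
\[
-\tfrac34Q_t-2\eta\le\mathcal L_t(\theta')-\mathcal L_t(\theta)\le-\tfrac14Q_t+2\eta .
\]
A net point $\theta^\circ$ within $\sigma^2$ of $\theta$ has $Q_T\le C\sigma^2\Lambda\le1$.
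Its log-likelihood stays within $4\eta+1$ of the maximum, so it belongs to every $\mathcal C_l$.
Comparison with $\theta^\circ$ shows that each member of $\mathcal C_l$ has $Q_{\tau_l}\le40\eta$. Therefore
\begin{equation}\label{eq:survive}
\|\eps\|_{\tau_l}\le C\sigma\sqrt\Lambda,\qquad D(\tau_l)\le\Gamma_l+C\sigma^2\qquad\text{for all }\theta'\in\mathcal C_l .
\end{equation}

\emph{Step 2: the feedback does not cancel the probe.}
Suppose $r_l<1$. For $i\le l$ we then have $\max\{\sigma,\Gamma_i\}\le r_i/\Lambda$.
Take $\theta'=\hat\theta_i$, $\tau=\tau_i$ and $t\in[\tau,2\tau)$. The assumptions on $\pi$ give
\[
|\xi(t)-v(t)|\le U(2\tau)+C|x(t)-x^*_\theta(t)|+C|x^*_\theta(t)-x^*_{\theta'}(t)| .
\]
By \eqref{eq:double} and \eqref{eq:survive}, $U(2\tau)\le C(\Gamma_i+\sigma^2)/\sqrt\tau$. The middle term is bounded by \eqref{eq:state}.
For the last term, let $\eps^0$ be the prediction error along $(x^*_\theta,u^*_\theta)$.
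Gronwall's inequality, followed by Lemma~\ref{lem:type} for $\eps^0$, gives
\[
|x^*_\theta(t)-x^*_{\theta'}(t)|\le C\Big(U(2\tau)+\int_0^{2\tau}|\eps^0|\Big)\le C\Big(U(2\tau)+\int_0^{\tau}|\eps^0|\Big).
\]
Moreover, $|\eps^0|\le|\eps|+C|x-x^*_\theta|+C|\xi|$. Using \eqref{eq:state} and \eqref{eq:survive} again,
\[
|\xi(t)-v(t)|\le C\Big(\Lambda^{-1/2}\frac{r_i}{\sqrt{\tau_i}}+\int_0^t|\xi|\Big).
\]
The sequence $r_i$ is nondecreasing, $|v|\le r_i/\sqrt{\tau_i}$ on this interval, and $\int_0^{\tau_0}|\xi|\le C\tau_0\le Cr_0\sqrt{\tau_0}/\Lambda$.
Gronwall's inequality and a geometric sum now give $\int_0^{\tau_{i+1}}|\xi|\le Cr_i\sqrt{\tau_i}$. Hence, for $i\le l$,
\begin{equation}\label{eq:track}
|\xi-v|\le C\big(\Lambda^{-1/2}+\tau_i\big)\frac{r_i}{\sqrt{\tau_i}}\ \text{ on }[\tau_i,\tau_{i+1}),\qquad\|\xi\|^2_{\tau_{l+1}}\le C\Lambda r_l^2 .
\end{equation}
Decrease $t_*$ and $\sigma$ so that $C(\Lambda^{-1/2}+t_*)\le\delta$.
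Since $\sum_{i<l}\sqrt{\tau_i}\le\frac52\sqrt{\tau_l}$, condition \eqref{eq:close} holds with $(\tau,r)=(\tau_l,r_l)$ whenever $\tau_l\le t_*$ and $r_l<1$.

\emph{Step 3: the probe stops growing.}
Let $s=C_1\sigma\sqrt\Lambda$, with $C_1$ fixed below, and let $\rho=3\Lambda\omega_\theta(s)$.
Theorem~\ref{thm:power} and the choice of $d$ give $\sqrt\Lambda\,\rho\to0$ and $\rho^{d+1}=o(\sigma)$, uniformly in $\theta$.
Since $\Gamma_0\le C\sigma$, we have $r_0\le\rho$.
The sets $\mathcal C_l$ are nested, so \eqref{eq:double} gives $\Gamma_{l+1}\le C_0\Gamma_l$ and $r_{l+1}\le C_0r_l$.

We show that $r_l\le C_0\rho$ implies $r_{l+1}\le C_0\rho$ when $\tau_l\le t_*$.
This is clear if $r_l\le\rho$, so suppose $\rho<r_l\le C_0\rho$.
Step~2 applies, and $\|\xi\|_{\tau_{l+1}}\le1$.
For every $\theta'\in\mathcal C_{l+1}$, we combine \eqref{eq:IS}, Lemma~\ref{lem:probe}, \eqref{eq:noise} and \eqref{eq:survive}:
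\[
I(\tau_{l+1},r_l)\le C\big(\|\eps^\xi\|_{\tau_{l+1}}+r_l^{d+1}\big)\le C\big(\|\eps\|_{\tau_{l+1}}+\|w\|_\infty+\sigma\big)\le C_1\sigma\sqrt\Lambda .
\]
The constants in this chain do not depend on $s$, so the last inequality defines $C_1$.
It follows that $\min\{D(\tau_{l+1}),r_l\}$ is feasible for $\omega_\theta(s)$.
As $r_l>\omega_\theta(s)$, we get $D(\tau_{l+1})\le\omega_\theta(s)$.
The triangle inequality gives $\Lambda\Gamma_{l+1}\le2\Lambda\omega_\theta(s)<r_l$, and so $r_{l+1}=r_l$.

Only a bounded number of indices have $\tau_l>t_*$, and each multiplies $r_l$ by at most $C_0$.
Thus $r_{L-1}\le C\rho<1$, and \eqref{eq:track} gives $\|\xi\|^2\le C\Lambda\rho^2$.
Proposition~\ref{prop:basic} completes the proof.
\end{proof}

The three theorems combine as follows.

\begin{corollary}\label{cor:main}
Under Assumptions~\ref{as:model} and~\ref{as:opt}, for all small $\sigma$,
\[
c\,\sigma^\alpha-C\sigma^2\ \le\ \inf_{\rm controllers}\ \sup_{\theta\in\Theta}R_\sigma(\theta)\ \le\ C\sigma^\alpha\log^4(1/\sigma).
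\]
The controller \eqref{eq:law} attains the upper bound, and its regret at each fixed $\theta$ is at most $C_\theta\,\sigma^{\alpha(\theta)}\log^4(1/\sigma)$.
Every controller has regret at least $c_\theta\,\sigma^{\alpha(\theta)}-C\sigma^2$ at $\theta$ or at one rival that depends only on $\theta$ and $\sigma$.
\end{corollary}

The lower bounds are informative when the exponent is below $2$. In that case, a continuum of models is harder than its hardest pair by at most logarithmic factors.
The parameters themselves need never be identified, since the probe responds only to disagreement about what to do.

\subsection{Computing the Exponent}
For $k\ge0$, define
\[
G_k(\theta,\theta')=\max\big\{|g_{\theta,i_1}\cdots g_{\theta,i_j}h_{i_0}(x_0)|:\ 0\le j\le k,\ \ 0\le i_0,\dots,i_j\le m\big\}.
\]

\begin{theorem}\label{thm:lie}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] If $G_k(\theta,\theta')\ge c|\theta-\theta'|$ on $\Theta^2$, then $\alpha\ge2/(2k+1)$.
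\item[(b)] If some pair has $G_{k-1}(\theta,\theta')=0$ and $u^*_\theta(0)\ne u^*_{\theta'}(0)$, then $\alpha\le2/(2k+1)$.
\end{enumerate}
Part (a) also holds for $k=0$ if the fields $g_{\theta,i}$, $i\ge1$, do not depend on $\theta$.
\end{theorem}

\begin{proof}
(a) Put $\kappa=|\theta-\theta'|$.
Starting from $x_0$, follow fields $Y_1,\dots,Y_k$, each equal to $g_{\theta,0}$ or to some $g_{\theta,0}+g_{\theta,i}$ with $i\ge1$, for times $s_1,\dots,s_k\in[0,t/k]$.
The value of $h_{i_0}$ at the endpoint has derivative $\partial_{s_1}\cdots\partial_{s_j}$ at zero equal to $Y_1\cdots Y_jh_{i_0}(x_0)$.
The derivatives in $G_k$ are fixed linear combinations of these.
So for some choice of fields and of $i_0$, the Taylor polynomial of degree $k$ has a coefficient of size at least $c\kappa$, while the remainder is $O(\kappa t^{k+1})$.

For small $t$, a bounded input therefore reaches, by time $t$, a point where $|h_{i_0}|\ge c\kappa t^k$.
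There $\max_i|H_i|\ge c\kappa t^k$ as well. Expansion \eqref{eq:volterra} of order $k$ gives
\[
\sum_{a:\,j\le k}A_a(t)\,t^j\ge c\kappa t^k .
\]
By monotonicity, this extends to all $t\le T$.

Take $d\ge k$ large enough for \eqref{eq:equiv}, and let $r>0$ be feasible for $\omega^d_\theta(s)$ with rival $\theta'$ and time $t$.
Then $r\le\sqrt t\,U(t)\le C\kappa\sqrt t\le C\sqrt t$.
Hence $\mu_a(t,r)\ge c\,r(r/\sqrt t)^kt^j$ for $j\le k$, and
\[
s\ge S_d(t,r)\ge c\,\kappa\,r^{k+1}t^{k/2}\ge c\,r^{k+2}t^{(k-1)/2}\ge c\,r^{2k+1}.
\]
If $k=0$ and $h_i=0$ for $i\ge1$, we have directly $s\ge c\kappa\sqrt t\ge cr$. Now apply \eqref{eq:equiv}.

(b) For small $r$ and a suitable $t\asymp r^2$, we have $D(t)\ge r$.
If $\|\xi\|\le r$, the input $u=u^*_\theta+\xi$ satisfies $\int_0^t(1+|u|)\le Ct$.
Apply $k$ times the identity $\psi(x^\xi(t'))=\psi(x_0)+\sum_{i=0}^m\int_0^{t'}u_i\,(g_{\theta,i}\psi)(x^\xi)$, where $u_0=1$.
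Since $G_{k-1}=0$, only the last integrals remain, and $|h_i(x^\xi)|\le Ct^k$ on $[0,t]$.
Thus $I(t,r)\le Ct^k(\sqrt t+r)\le Cr^{2k+1}$, which gives $\omega(Cr^{2k+1})\ge r$.
\end{proof}

Under both conditions, the first decision cannot be resolved cheaply before time $\sigma^{2/(2k+1)}$. Up to logarithms, the regret is the length of this initial period.
For an uncertain drift $-\Delta(x)^\top\theta$ as in \citet{lopez}, condition (a) says that, for each $\theta$, the columns of $\Delta$ and of its Lie derivatives up to order $k$ span $\R^p$ at $x_0$.
This is a rank condition of the type introduced by \citet{hermann}.

\section{Examples: Mountain Car and Certainty Equivalence}

\paragraph{Overview.}
Consider a mountain car whose terrain has $p$ unknown coefficients. Its noise-free dynamics and costs are
\[
\ddot z=0.1\,u-b_\theta(z),\qquad b_\theta(z)=\sum_{i=1}^p\theta_i\cos^i(3z),\qquad\ell=0,\quad\ell_T=\tfrac12(z-z_d)^2 .
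\]
For $p=1$ these are the dynamics used by \citet{lopez}, without their constraints.

\begin{proposition}
Let $\Theta$ be a box with nonempty interior, $\sin(6z_0)\ne0$ and $z_d\ne z_0$.
For all sufficiently small $T$, the exponent is $\alpha=2/(2p-1)$ if $\dot z_0\ne0$, and $\alpha=2/(4p-3)$ if $\dot z_0=0$.
\end{proposition}

\begin{proof}
Assumption~\ref{as:opt} holds by Remark~\ref{rem:opt}.
Put $\gamma=1$ if $\dot z_0\neq0$ and $\gamma=2$ otherwise, and let $k=\gamma(p-1)$.
Every bounded input gives $z(t)-z_0=O(t^\gamma)$, and some constant input gives exactly this order.
A nonzero difference $\beta=b_{\theta'}-b_\theta$ vanishes at $z_0$ to order at most $p-1$.
So $G_k$ is a norm in $\theta'-\theta$ for each $\theta$, and (a) holds by compactness. This settles $p=1$.

For $p\ge2$, take $\theta$ in the interior of $\Theta$ with $b_\theta(z_0)\ne0$.
Choose $\theta'\in\Theta$ so that $\beta$ is a nonzero multiple of $\cos(3z)(\cos3z-\cos3z_0)^{p-1}$.
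Then $\beta(z(t))=O(t^k)$ for all bounded inputs, so $G_{k-1}=0$.
The maximum principle gives $u^*_\theta=-0.1\lambda$, where
\[
\lambda(t)=(z(T)-z_d)(T-t)-\int_t^T(s-t)\,\nabla b_\theta(z(s))\,\lambda(s)\,ds .
\]
As $T\to0$, we have $\lambda(t)=(z_0-z_d+O(T))(T-t)$, and $z(t)-z_0$ has constant sign and exact order $t^\gamma$.
The differences $\tilde z,\tilde\lambda$ between the two optimal solutions satisfy $\|\tilde z\|_\infty\le CT^2(\|\tilde\lambda\|_\infty+T^k)$ and
\[
\tilde\lambda(t)=-\int_t^T(s-t)\,\nabla\beta(z(s))\,\lambda(s)\,ds+O\big(T\|\tilde z\|_\infty+T^2\|\tilde\lambda\|_\infty\big).
\]
The integral is $O(T^{3+k-\gamma})$. At $t=0$ it has exactly this order, since its integrand has constant sign.
The error term is therefore of higher order, so $\tilde\lambda(0)\ne0$ and (b) holds.
\end{proof}

\paragraph{Results.}
With one unknown slope, the achievable regret is nearly quadratic in the noise.
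A second coefficient lowers the exponent to $2/3$ for a moving car and to $2/5$ for a car at rest.
Near-optimality in a one-parameter experiment thus says little about richer models.
The next example shows that improving the estimator cannot always replace the probe.

\begin{proposition}\label{prop:ce}
For each integer $q\ge2$, there is a linear-quadratic problem with one unknown parameter and $\alpha=2/3$ for which the following holds.
Every controller of the form $u=\pi^*_{\hat\theta(t)}(t,x)$, with $\pi^*$ the optimal feedback and $\hat\theta$ any causal estimate, has worst-case regret at least $c\,\sigma^{2/(2q+1)}$ for small $\sigma$.
\end{proposition}

\begin{proof}
Take $T=1$, $\Theta=[-1,1]$, $\ell=0$, $\ell_T=\frac12y_1^2$, and the noise-free dynamics
\[
\dot z_0=0,\quad\dot z_i=z_{i-1}\ (1\le i\le q),\quad\dot y_1=u_1-\theta z_q,\quad\dot y_2=u_2,\quad\dot y_3=-\theta y_2 .
\]
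Initially $z_0=1$ and all other states are zero.
Then $z_q=t^q/q!$ and $u^*_\theta=(\theta/(2(q+1)!),\,0)$.
Also $G_0=0$ and $G_1\ge|\theta-\theta'|$, so $\alpha=2/3$ by Theorem~\ref{thm:lie}.

Every optimal feedback has $u_2=0$.
Take $\theta=0$, $\theta'=1$ and $t=\sigma^{2/(2q+1)}$.
Then $D(t)=c\sqrt t$, while $\|\eps^\xi\|_t\le t^{q+1/2}=\sigma$ for every $\xi$ with $\xi_2=0$.
The proof of Theorem~\ref{thm:lower} uses the bound on $\eps^\xi$ only for deviations that the controller produces. It therefore applies with $r=D(t)$.
\end{proof}

This lower bound covers finite-horizon versions of both direct and composite learning, with any adjustment of the learning rate.

\section{Discussion}
Under Assumptions~\ref{as:model} and~\ref{as:opt}, a family of known-model optimal policies is enough to reach the optimal small-noise regret, up to logarithms and $O(\sigma^2)$.
It needs an estimator and one universal probe, scaled by the disagreement among the policies that remain plausible. No dynamic program over beliefs has to be solved.

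Analyticity cannot be weakened to smoothness.
In the last example, delete $y_2$ and $y_3$, and replace $z_q$ in the equation for $y_1$ by a smooth Lipschitz function of $z_1$ that vanishes for $z_1\le\frac12$ and is positive afterwards.
The same two-point argument, with $t=\frac12$, bounds the regret of every controller away from zero.

Several questions remain open.
The exact logarithmic factors and leading constants are not determined here.
Parameter values with two competing optimal maneuvers, as can occur for the mountain car on long horizons, violate Assumption~\ref{as:opt} and may produce other rates.
Input constraints, infinite horizons, and efficient replacements for the net of models also call for further work.

\section*{Appendix}
Two facts from real-analytic geometry are used.

\paragraph{(F1)}
Call a set or function \emph{definable} if it is definable in the o-minimal structure $\R_{\rm an}$ \citep{vdd}.
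The restriction of an analytic function to a compact semialgebraic subset of its domain is definable. Definability is preserved by algebraic operations, quantifiers and suprema.
A positive definable function on $(0,1)$ is asymptotic to $cs^\beta$ as $s\to0$, with $\beta$ rational.
Each point in the closure of a bounded definable set is the value at $s=0$ of an analytic arc that lies in the set for small $s>0$.

\paragraph{(F2)}
The ring of germs of analytic functions along a compact semialgebraic set is Noetherian \citep{frisch}.
Hence the common zeros in that set of any family of such functions are the common zeros of a finite subfamily.

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
The analytic implicit function theorem, applied to the integral form of the dynamics, shows that $J_\theta(u)$ is analytic on $L^2\times O$.
Optimal inputs are locally bounded in $\theta$, since $J_\theta(u)\ge\frac12\|u\|^2$.
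By Assumption~\ref{as:opt}, $c_0\|u^*_{\theta'}-u^*_\theta\|^2$ is at most twice the supremum of $|J_\theta-J_{\theta'}|$ over a bounded set. So $u^*_\theta$ is continuous in $\theta$.
The Hessian of $J_\theta$ at $u^*_\theta$ is at least $2c_0$, so the implicit function theorem makes $u^*_\theta\in L^2$ analytic in $\theta$. The same is then true of $x^*_\theta(T)$.
By the maximum principle, $u^*_{\theta,i}=-\lambda^\top g_{\theta,i}(x^*_\theta)$, where $(x^*_\theta,\lambda)$ solves an analytic Hamiltonian system with $\lambda(T)=\nabla\ell_T(x^*_\theta(T))$.
This gives joint analyticity in $(t,\theta)$.

Let $J_\theta(u,w)$ be the cost when $\sigma W$ is replaced by a continuous path $w$.
Its first two derivatives in $(u,w)$ are bounded on bounded sets, uniformly on $\Theta$. Put
\[
X=J_\theta(u,w)-J_\theta(u^*_\theta)-\partial_wJ_\theta(u^*_\theta,0)\,w .
\]
We claim that $c\|\xi\|^2-C\|w\|_\infty^2\le X\le C(\|\xi\|^2+\|w\|^2_\infty)$.
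On a bounded set,
\[
X=J_\theta(u)-J_\theta(u^*_\theta)+O\big(\|w\|_\infty\|\xi\|+\|w\|^2_\infty\big),
\]
so the claim follows from Assumption~\ref{as:opt}, stationarity of $u^*_\theta$, and Young's inequality.
Everywhere, nonnegativity of the costs, quadratic growth and \eqref{eq:state} give
\[
\tfrac14\|\xi\|^2-C-C\|w\|^2_\infty\le X\le C(1+\|\xi\|^2+\|w\|^2_\infty).
\]
This proves the claim outside a sufficiently large bounded set.

The term linear in $w$ has mean zero, and $\E\|w\|^2_\infty\le C\sigma^2$.
Taking expectations shows first that the known-model optimal cost is $J_\theta(u^*_\theta)+O(\sigma^2)$, and then gives the bounds on $R_\sigma(\theta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:type}]
Write $K=K(z,\vartheta)$ with $\vartheta\in\Theta^2$.
For a small $\rho\in(0,T]$, the function $K$ extends holomorphically to the product of a complex neighborhood of $\Theta^2$ with the connected set $\Omega=\{z:\operatorname{dist}(z_i,[0,T])<3\rho\text{ for all }i\}$.
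Let $M(\vartheta)$ be the maximum of $|K(\cdot,\vartheta)|$ on $[0,T]^{j+1}\cup\{z:\max_i|z_i|\le2\rho\}$.

We first show that $M\le CA(\rho)$.
If not, the definable set $\{(\vartheta,\epsilon):0<\epsilon\le1,\ A(\rho)<\epsilon M\}$ has a closure point with $\epsilon=0$.
By (F1) there is an analytic arc $\vartheta(s)$ along which $M>0$ for $s>0$ and $A(\rho)/M\to0$.
Along it, $K(z,\vartheta(s))=s^\nu(\bar K(z)+O(s))$ locally uniformly on $\Omega$, for an integer $\nu\ge0$ and a holomorphic $\bar K\not\equiv0$.
By the identity theorem, $\bar K$ does not vanish identically on $[0,\rho]^{j+1}$.
So $A(\rho)/M$ has a positive limit, a contradiction.

For $t\le\rho$, Cauchy's estimates give
\[
\max_{[0,t]^{j+1}}|K-P|\le M\,(t/\rho)^{N+1}\sum_{|\beta|>N}2^{-|\beta|}.
\]
For large $N$, it follows that $\max_{[0,\rho]^{j+1}}|P|\ge cM$.
Write $P=\sum P_\beta z^\beta$. Equivalence of norms on polynomials gives, for $t\le T$,
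\[
\max_{[0,t]^{j+1}}|P|\asymp\sum_{|\beta|\le N}|P_\beta|t^{|\beta|}\ge cMt^N .
\]
Hence there is a uniform $t_1>0$ such that, for $t\le t_1$, we have $A(t)\asymp\sum|P_\beta|t^{|\beta|}$ and $|K-P|\le CtA(t)$ on $[0,t]^{j+1}$.
The doubling inequality follows for these $t$.
For $j=0$, the integral bound follows from $\int_0^t|P|\ge ct\max_{[0,t]}|P|$, after decreasing $t_1$.
For $t\ge t_1$, both $A(t)$ and $A(t/2)$ are comparable to $M$, and all three claims hold after adjusting the constants.
\end{proof}

\end{document}
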